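\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\prm}{\bm{\theta}}
\newcommand{\Prm}{\bm{\Theta}}
\newcommand{\A}{\bm{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}

\title{Directed DGD with Dynamically Refined Edge Weights:\\ The Optimal Convergence Exponent at Every Refinement Speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast the directed decentralized gradient (Di-DGD) recursion can converge while its row-stochastic edge weights are being refined. For smooth non-convex objectives, Du and Wai proved the rate $\mathcal O(T^{-2/3})$ with fixed weights, and later $\mathcal O(T^{-2/3}\log T)$ with slowly varying weights. Suppose that the weights move by at most $\eta$ per iteration, possibly in a data-dependent way. We give a decentralized rule for the scalar stepsizes under which the same recursion has rate $\widetilde{\mathcal O}(1/T+(\eta^2/T)^{2/3})$, without a bound on the gradients or the iterates. For three or more agents we prove a lower bound that matches this up to a factor $\log(e/\eta)$. It holds for all bounded nonnegative stepsizes, even if they are chosen centrally with full knowledge of the objectives. At speed $\eta=T^{-\alpha}$, the optimal exponent is therefore $\min\{1,(2+4\alpha)/3\}$.
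\end{abstract}

\section{Introduction}
In decentralized learning over a directed graph, row-stochastic weights let each agent decide alone how much to listen to each in-neighbor. The weights can therefore be tuned during training. However, every such change alters the influence of the agents on the common model, and the stepsizes have to compensate for it.

We consider $n\ge2$ agents who wish to solve
\begin{equation}\label{P}
\textstyle\min_{\prm\in\RR^d}\ F(\prm):=\frac1n\sum_{i=1}^n f_i(\prm),
\end{equation}
where the smooth, possibly non-convex function $f_i$ is known only to agent $i$. Our object of study is the recursion
\begin{equation}\label{rec}
\textstyle\prm_i^{k+1}=\sum_{j=1}^n A^k_{ij}\prm_j^k-c_i^k\,\nabla f_i(\prm_i^k),
\end{equation}
with row-stochastic matrices $\A^k$ and scalar \emph{gains} $c_i^k\ge0$. The Di-DGD algorithm of Mai and Abed \cite{MA} has this form. So does the model update in the D$^3$GD framework of Du and Wai \cite{DW1,DW2}, which refines $\A^k$ using the iterates.

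The main theorem of \cite{DW1} gives the rate $\mathcal O(T^{-2/3})$ for the squared gradient norm when $\A^k$ is fixed. The follow-up \cite{DW2} obtains $\mathcal O(T^{-2/3}\log T)$ when the weights change much more slowly than the stepsize, assuming bounded gradients and bounded iterates. We ask: \emph{what is the best rate that any choice of gains can guarantee, as a function of the speed at which the weights move?} Our contributions are as follows.
\begin{itemize}
\item We design decentralized gains under which \eqref{rec} has rate $\widetilde{\mathcal O}(1/T+(\eta^2/T)^{2/3})$ at speed $\eta$. This improves the exponent $2/3$ whenever the speed decays polynomially. It gives $\mathcal O(\log T/T)$ for all speeds up to $T^{-1/4}$, and $\mathcal O(T^{-2/3})$ with no restriction on the speed.
\item We prove a lower bound with the same dependence on $T$, $\eta$, the smoothness, the initial gap and the heterogeneity, up to a factor $\log(e/\eta)$. A single instance defeats every sequence of gains in $[0,1/L]$, where $L$ is the smoothness constant.
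\item We deduce that $T^{-1/4}$ is the critical speed, up to logarithms. Above it, a rate close to $1/T$ can be guaranteed only by leaving this class of recursions.
\end{itemize}

\noindent{\bf Related Works.}
For fixed weights, it is well known that several consensus rounds between gradient steps reduce the bias of DGD; see NEAR-DGD \cite{BBKW}. We use this device, and do not regard the fixed-weight case of our upper bound as a new phenomenon. Consensus rounds alone do not suffice for moving weights, since the influence of a step depends on matrices that have not yet been chosen. Lou et al.\ \cite{Lou} showed that agent-dependent stepsizes which compensate for switching unbalanced digraphs exist, in a convex--concave setting.

Faster rates are known for methods with additional $d$-dimensional variables. Gradient tracking attains $\mathcal O(1/T)$ for a fixed row-stochastic matrix \cite{LCLY}. PULM-DGD \cite{LSY} attains $\mathcal O(\log T/T)$ for time-varying ones, by re-injecting a stored vector throughout an inner averaging loop. Neither has the form \eqref{rec}, and we do not improve on their dependence on $T$. Our lower bound separates PULM-DGD from \eqref{rec} when the weights move quickly. We borrow from \cite{LSY} the idea of steering an agent's own weight to a target. An earlier lower bound for DGD \cite{Kol} concerns a constant stepsize and quadratic objectives.

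\section{Preliminaries}
This section fixes the assumptions and states the results. The matrices $\A^k$ are nonnegative, satisfy $\A^k\one=\one$, and are supported on the communication graph. They may depend on the data and on past iterates in any way. Write $\Prm^k=[\prm_1^k,\ldots,\prm_n^k]^\top$ and $\bm\Phi(l,k)=\A^{l-1}\cdots\A^k$, with $\bm\Phi(k,k)=\bm I$. All agents start at a common point $\prm^0$.

\begin{assumption}\label{a:conn}
There are an integer $B\ge1$ and $p>0$ such that all entries of $\bm\Phi(k+B,k)$ are at least $p$, for every $k\ge0$. We set $\tau:=B/p$.
\end{assumption}
\noindent This holds for a fixed primitive matrix. It also holds for the D$^3$GD weights $\A^k=(1-\delta)\overline\A^k+\delta\A^0$ with $\A^0$ primitive, whatever the row-stochastic $\overline\A^k$ are, because $\bm\Phi(k+B,k)\ge\delta^B(\A^0)^B$ entrywise.

\begin{assumption}\label{a:speed}
There is $\eta\in(0,1]$ such that $\frac12\sum_j|A^{k+1}_{ij}-A^k_{ij}|\le\eta$ for all $i,k$.
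\end{assumption}
\noindent For $\eta=1$ this is no restriction. An agent can enforce a smaller $\eta$ by moving its row only a fraction $\eta$ of the way towards the row proposed by its refinement rule.

\begin{assumption}\label{a:smooth}
Each $\nabla f_i$ is $L$-Lipschitz, and $F(\prm^0)-\inf F\le\Delta$, where $L,\Delta>0$.
\end{assumption}
\begin{assumption}\label{a:het}
We have $\|\nabla f_i(\prm)-\nabla F(\prm)\|\le\varsigma$ for all $i$ and $\prm$.
\end{assumption}

For a fixed $\A$, Di-DGD uses $c_i^k=\gamma_k/(n[(\A)^k]_{ii})$, where $(\A)^k$ is the $k$th power. Assuming bounded gradients as well, \cite[Theorem 2.5]{DW1} bounds $\min_{k<T}\frac1n\sum_i\|\nabla F(\prm_i^k)\|^2$ by a multiple of $(\Delta+\varsigma^2\sum_k\gamma_k^3)/\sum_k\gamma_k$. For $\varsigma>0$, this expression is at least of order $T^{-2/3}$ for every choice of $\gamma_k$. With the gains of Algorithm~\ref{alg} in Section~\ref{s:alg}, the heterogeneity term acquires a factor $\eta^4$. Put
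\begin{equation}\label{R}
R:=1+B\left\lceil p^{-1}\log(12\tau^2/\eta^2)\right\rceil,\qquad \ell_\eta:=\log(e/\eta).
\end{equation}

\begin{theorem}\label{t:up}
Under Assumptions \ref{a:conn}--\ref{a:het}, there are $c_0,C>0$, depending only on $\tau$, with the following property. For $0<\gamma\le c_0/L$, Algorithm~\ref{alg} uses gains in $[0,1/L]$, and for every $M\ge1$,
\begin{equation}\label{up1}
\frac1M\sum_{m=0}^{M-1}\max_i\big\|\nabla F(\prm_i^{(2m+1)R})\big\|^2\le C\Big(\frac{\Delta}{\gamma M}+\eta^4\gamma^2L^2\varsigma^2\Big).
\end{equation}
For every $T\ge1$, a suitable $\gamma$ gives
\begin{equation}\label{up2}
\min_{k<T}\max_i\|\nabla F(\prm_i^k)\|^2\le C\bigg(\frac{\ell_\eta L\Delta}{T}+\Big(\frac{\ell_\eta\,\eta^2L\Delta\varsigma}{T}\Big)^{2/3}\bigg).
\end{equation}
\end{theorem}

The next theorem shows that only the factors $\ell_\eta$ and the constant can be improved.

\begin{theorem}\label{t:low}
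Let $n\ge3$, $\eta\in(0,1]$ and $L,\Delta,\varsigma>0$, and let $T\ge\varsigma/\sqrt{L\Delta}$ be an integer. There are functions $f_i:\RR^{n+1}\to\RR$ with bounded gradients that satisfy Assumptions \ref{a:smooth} and \ref{a:het}, and a refinement rule $\A^k=\mathsf A(\Prm^k)$, such that the following holds. For \emph{every} choice of gains $c_i^k\in[0,1/L]$ in \eqref{rec}, Assumptions \ref{a:conn} and \ref{a:speed} hold with $B=1$ and $p=1/(2n)$, and
\begin{equation}\label{low}
\min_{k\le T}\min_i\|\nabla F(\prm_i^k)\|^2\ge \kappa_n\bigg(\frac{L\Delta}{T}+\Big(\frac{\eta^2L\Delta\varsigma}{T}\Big)^{2/3}\bigg),
\end{equation}
where $\kappa_n>0$ depends only on $n$.
\end{theorem}
\noindent The proofs are in Appendices \ref{app:up} and \ref{app:low}. In Theorem~\ref{t:low} the instance is fixed before the gains. The gains may thus be random, coordinated, and computed from the objectives, the iterates and the current matrix. A larger cap $K/L$ on the gains is covered by applying the theorem with $L/K$ in place of $L$.

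\begin{corollary}\label{cor}
Fix $n\ge3$, $B\ge1$, $0<p\le1/(2n)$, $L,\Delta,\varsigma,\eta_0>0$ and $\alpha\ge0$. Replace $\eta$ in Assumption~\ref{a:speed} by $\eta_0(k+1)^{-\alpha}$. The best worst-case value of $\min_{k<T}\frac1n\sum_i\|\nabla F(\prm_i^k)\|^2$ that causally chosen gains in $[0,1/L]$ can guarantee is
\[
\Omega(T^{-e(\alpha)})\quad\text{and}\quad\mathcal O(T^{-e(\alpha)}\log T),\qquad e(\alpha):=\min\Big\{1,\frac{2+4\alpha}{3}\Big\}.
\]
For $\alpha=0$ it is $\Theta(T^{-2/3})$. The upper bounds hold for all $n\ge2$ and all $p$.
\end{corollary}
\begin{proof}
For the upper bounds, use zero gains for $\lfloor T/2\rfloor$ iterations, so that all agents stay at $\prm^0$. Then start Algorithm~\ref{alg} with $\eta=\min\{1,\max\{T^{-1/4},\eta_0(T/2)^{-\alpha}\}\}$. For the lower bound, apply Theorem~\ref{t:low} with $\eta=\min\{1,\eta_0\}T^{-\alpha}$ and freeze the weights from iteration $T$ on.
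\end{proof}
\noindent For comparison, \cite[Theorem 1]{DW2} requires the weights to move by $o(\gamma_k)$ per iteration. For $\gamma_k\asymp k^{-1/3}$, the order associated with the exponent $2/3$, such weights fall under the case $\alpha=1/3$. There the corollary gives $\mathcal O(\log T/T)$.

\section{Pulsed Di-DGD Algorithm}\label{s:alg}
\subsection{Idealized Two-Pulse Scheme}
We first explain informally where the factor $\eta^2$ comes from. As $l\to\infty$, $\bm\Phi(l,k)$ tends to $\one(\bm\phi^k)^\top$ for a probability vector $\bm\phi^k$. The centroid $\widehat\prm^k:=\sum_i\phi_i^k\prm_i^k$ satisfies
\begin{equation}\label{cent}
\textstyle\widehat\prm^{k+1}=\widehat\prm^k-\sum_i\phi_i^{k+1}c_i^k\,\nabla f_i(\prm_i^k).
\end{equation}
Call an iteration in which the gains may be nonzero a \emph{pulse}. If the agents are in consensus, a pulse with $c_i^k=\gamma/(n\phi_i^{k+1})$ performs an exact gradient step on $F$. But $\bm\phi^{k+1}$ depends on future weights, and it can be predicted only to within $\mathcal O(\eta)$. The pulse therefore misses its target by about $\eta\gamma\varsigma$.

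After some consensus rounds, each agent can measure how much of its step was absorbed. It then supplies the missing part in a second pulse of size $\mathcal O(\eta\gamma)$. The gradients in this pulse are evaluated at distance about $\eta\gamma\varsigma$ from the intended point. The resulting error is of order $\eta^2\gamma^2L\varsigma$. The remaining imbalance is $\mathcal O(\eta^2\gamma)$, and it is carried over to the next pair of pulses.

\subsection{Practical Decentralized Algorithm}
Agent $i$ keeps two vectors $\bm h_i^k,\bm y_i^k\in\RR^n$ and broadcasts them with $\prm_i^k$. We write $H^k_{ij}$ and $Y^k_{ij}$ for their $j$th entries, and $\bm e_i$ for the $i$th basis vector.

The vector $\bm h_i^k$ serves for prediction. Its $j$th entry is the mean age of the information from $j$ held at $i$; related age recursions appear in \cite{Yates}. For fixed weights, the number $r_i^k$ in Algorithm~\ref{alg} tends to the mean return time to $i$. By Kac's formula \cite{Kac}, this is the reciprocal of the Perron weight of $i$. Lemma~\ref{l:pred} shows that $r_i^k$ still predicts $1/\phi_i^{k+1}$ to within $\mathcal O(\eta)$ when the weights move.

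The vector $\bm y_i^k$ serves for measurement. Its $j$th entry is the total gain of agent $j$ contained in $\prm_i^k$. Each pulse moves $Y_{ii}$ towards a target, which rises by $\gamma/n$ at every odd pulse. The multiplier $q_i^k$ makes the pulse undershoot, so negative corrections are not needed.

\begin{algorithm}[ht]
\caption{Pulsed Di-DGD, at agent $i$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\prm^0$, stepsize $\gamma$, bounds $B,p,\eta$. Set $R$ by \eqref{R} and $\omega=5\tau^2\eta$.
\State Set $\prm_i^0=\prm^0$ and $\bm h_i^0=\bm y_i^0=\bm0$.
\For{$k=0,1,2,\ldots$}
\State Receive $(\prm_j^k,\bm h_j^k,\bm y_j^k)$ from the in-neighbors. Obtain row $i$ of $\A^k$ from any refinement rule.
\State $r_i^k=1+\sum_jA_{ij}^kH_{ji}^k$ and $q_i^k=\max\{1,\,r_i^k/(1+\omega)\}$.
\State If $k=tR$ for an integer $t\ge1$, set $c_i^k=q_i^k\big[\frac\gamma n\lceil t/2\rceil-Y_{ii}^k\big]_+$. Otherwise set $c_i^k=0$.
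\State Update $\prm_i^{k+1}$ by \eqref{rec}.
\State $\bm h_i^{k+1}=\one+\sum_jA^k_{ij}\bm h_j^k-r_i^k\bm e_i$ and $\bm y_i^{k+1}=\sum_jA_{ij}^k\bm y_j^k+c_i^k\bm e_i$.
\EndFor
\end{algorithmic}
\end{algorithm}

As in Di-DGD, each agent stores and sends one $d$-dimensional vector. The auxiliary state has $2n$ scalars instead of $n$.

\section{A Hard Instance}\label{s:hard}
This section describes the instance behind Theorem~\ref{t:low}, in units where $L=1$. Write $\prm=(x,\bm v)\in\RR\times\RR^n$ and $\prm^0=\bm0$. The parameters are a slope $0<a\le1/80$, a length $X>0$ and a heterogeneity level $s>0$. We use three scalar functions:
\begin{itemize}
\item $g(0)=0$ and $g'(x)=\min\{1,[X+1-x]_+\}$;
\item $\psi(0)=0$ and $\psi'(r)=\min\{r,1\}$ for $r\ge0$;
\item $\chi(r)=0$ on $[0,1]$, $\chi(r)=\sin^2(\pi(r-1)/2)$ on $[1,2]$, and $\chi(r)=1$ on $[2,\infty)$.
\end{itemize}
With $\bm u_i=\bm e_i-\one/n$, set
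\begin{equation}\label{hard}
F(x,\bm v)=-a\,g(x)+\tfrac1{20}\big[(1+\sin x)\,\chi(\|\bm v\|)+\psi(\|\bm v\|)\big],\qquad f_i(x,\bm v)=F(x,\bm v)-s\langle\bm u_i,\bm v\rangle .
\end{equation}
The gradient of $F$ has norm at least $a$ until $x$ exceeds $X$. We call $\{\|\bm v\|<2\}$ the \emph{channel}. Near each multiple of $2\pi$ in $x$ there is a barrier, where a gradient evaluated outside the channel pushes $x$ backwards. Only gradients evaluated inside the channel can carry the agents across.

A gain $c$ also moves agent $i$ by $cs\,\bm u_i$. The refinement rule perturbs the uniform weights by $\mathcal O(\eta)$ so that these displacements do not cancel. Lemma~\ref{l:charge} shows that, apart from a small allowance per iteration, every unit of gain used inside the channel forces $\Omega(\eta)$ units outside. If $a$ is a small multiple of $\eta$, large gains then bring no net progress.

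\section{Conclusion}
We have identified the optimal convergence exponent of the Di-DGD recursion at every polynomial speed of edge weight refinement. It rises from $2/3$ at constant speed to $1$ at speed $T^{-1/4}$. The upper and lower bounds differ by at most a factor of order $\log(e/\eta)$, and we have not optimized their dependence on $\tau$ and $n$. The lower bound is a worst case over refinement rules and uses the complete graph. It leaves open the cases of two agents, of a prescribed sparse graph, and of negative or unbounded gains.

\appendix
\section{Preliminary Lemmas}\label{app:pre}
In Appendices \ref{app:pre} and \ref{app:up}, Assumptions \ref{a:conn}--\ref{a:het} hold. The constants $C$, and those hidden in $\lesssim$ and $\mathcal O(\cdot)$, depend only on $\tau$. All arguments concern the realized sequence $(\A^k)$, so it does not matter how that sequence was generated. Put $\lambda_t=(1-p)^{\lfloor t/B\rfloor}$. Then
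\[
\textstyle\sum_{t\ge0}\lambda_t=\tau,\qquad\lambda:=\lambda_{R-1}\le\eta^2/(12\tau^2).
\]
For a matrix or column vector $\bm Z$, let $\operatorname{osc}(\bm Z)$ be the largest Euclidean distance between two of its rows. The first lemma is classical.

\begin{lemma}\label{l:mix}
We have $\operatorname{osc}(\bm\Phi(k+t,k)\bm Z)\le\lambda_t\operatorname{osc}(\bm Z)$. If $\bm\mu^\top\one=0$, then $\|\bm\Phi(k+t,k)^\top\bm\mu\|_1\le\lambda_t\|\bm\mu\|_1$. The limit $\lim_{l\to\infty}\bm\Phi(l,k)=\one(\bm\phi^k)^\top$ exists, with $\bm\phi^k=(\A^k)^\top\bm\phi^{k+1}$ and $\phi_i^k\ge p$.
\end{lemma}
\begin{proof}
Each product of $B$ consecutive matrices equals $p\,\one\bm e_1^\top+(1-p)\bm S$ for a row-stochastic $\bm S$. This gives both contractions. The convex hulls of the rows of $\bm\Phi(l,k)$ are nested in $l$, and their diameters tend to zero, so the limit exists. The recursion follows from $\bm\Phi(l,k)=\bm\Phi(l,k+1)\A^k$. Finally, $\bm\phi^k=\bm\Phi(k+B,k)^\top\bm\phi^{k+B}\ge p\one$.
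\end{proof}

\begin{lemma}\label{l:pred}
Let $\beta=\min\{1-p,2\omega\}$. For all $i$ and all $k\ge R$,
\[
q_i^k\le1+\tau,\qquad|\phi_i^{k+1}r_i^k-1|\le\omega,\qquad1-\beta\le\phi_i^{k+1}q_i^k\le1 .
\]
\end{lemma}
\begin{proof}
Fix $i$. The column $\bm H^k_{\cdot i}=(H^k_{ji})_j$ satisfies
\begin{equation}\label{Hcol}
\bm H^{k+1}_{\cdot i}=\one+\A^k\bm H^k_{\cdot i}-r_i^k\bm e_i,\qquad H_{ii}^k=0 .
\end{equation}
Let $\bm a^k$ be this column without its $i$th entry, and let $\bm Q^k$ be $\A^k$ without row and column $i$. Then $\bm a^{k+1}=\one+\bm Q^k\bm a^k$ and $\bm a^0=\bm0$.

As in \cite{LSY}, a product of $B$ consecutive $\bm Q^k$ is entrywise at most the corresponding submatrix of the product of the $\A^k$. The row sums of that submatrix are at most $1-p$. Hence a product of $t$ consecutive $\bm Q^k$ has row sums at most $\lambda_t$. It follows that $\|\bm a^k\|_\infty\le\tau$ and $q_i^k\le1+\tau$. Unrolling
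\[
\bm a^{k+1}-\bm a^k=\bm Q^k(\bm a^k-\bm a^{k-1})+(\bm Q^k-\bm Q^{k-1})\bm a^{k-1}
\]
and using Assumption~\ref{a:speed} gives $\|\bm a^{k+1}-\bm a^k\|_\infty\le\lambda_k+2\eta\tau^2$.

Similarly, $\bm\phi^k-\bm\phi^{k+1}=(\A^k)^\top(\bm\phi^{k+1}-\bm\phi^{k+2})+(\A^k-\A^{k+1})^\top\bm\phi^{k+2}$. The last vector has zero sum and $\ell_1$ norm at most $2\eta$. Unrolling forwards in time and using Lemma~\ref{l:mix} gives $\|\bm\phi^k-\bm\phi^{k+1}\|_1\le2\eta\tau$.

Multiplying \eqref{Hcol} by $(\bm\phi^{k+1})^\top$, we get for $k\ge R$
\[
|\phi_i^{k+1}r_i^k-1|=\big|(\bm\phi^{k+1})^\top\bm H^{k+1}_{\cdot i}-(\bm\phi^k)^\top\bm H^k_{\cdot i}\big|\le\lambda_k+4\eta\tau^2\le\omega .
\]
Thus $\phi_i^{k+1}q_i^k=\max\{\phi_i^{k+1},\phi_i^{k+1}r_i^k/(1+\omega)\}$ lies between $\max\{p,1-2\omega\}$ and $1$.
\end{proof}

Define the effective weight of agent $i$ in pulse $t$, and its balance after that pulse, by
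\[
w_{t,i}=\frac n\gamma\,\phi_i^{tR+1}c_i^{tR}\ge0,\qquad b_{t,i}=\lceil t/2\rceil-\sum_{t'=1}^tw_{t',i},\qquad b_{0,i}=0 .
\]

\begin{lemma}\label{l:bal}
All gains are at most $6\tau^2\gamma/n$. For odd $t$, we have $|b_{t,i}|\lesssim\eta$ and $|w_{t,i}-1|\lesssim\eta$. For even $t\ge2$, we have $|b_{t,i}|\lesssim\eta^2$ and $w_{t,i}\lesssim\eta$.
\end{lemma}
\begin{proof}
Fix $i$ and drop it from $b$ and $w$. Let $b_t^-=b_t+w_t$ be the balance just before pulse $t$. It equals $b_{t-1}+1$ for odd $t$ and $b_{t-1}$ for even $t$. We prove by induction on $t$ that $-\eta^2\le b_t^-\le2/p$ and that all gains of agent $i$ before pulse $t$ obey the stated bound. This is clear for $t=1$.

Assume it for $t$. The column $\bm Y_{\cdot i}^k=(Y^k_{ji})_j$ satisfies $\bm Y^{k+1}_{\cdot i}=\A^k\bm Y^k_{\cdot i}+c_i^k\bm e_i$. By Lemma~\ref{l:mix},
\[
(\bm\phi^{tR})^\top\bm Y^{tR}_{\cdot i}=\frac\gamma n\sum_{t'<t}w_{t'},\qquad
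\operatorname{osc}(\bm Y^{tR}_{\cdot i})\le\frac{\lambda}{1-\lambda}\cdot\frac{6\tau^2\gamma}n\le\frac{\eta^2\gamma}n .
\]
Therefore $c_i^{tR}=\frac\gamma n\,q_i^{tR}[b_t^-+\epsilon]_+$ for some $|\epsilon|\le\eta^2$. This is at most $(1+\tau)(2/p+1)\gamma/n\le6\tau^2\gamma/n$. Lemma~\ref{l:pred} gives $(1-\beta)(b_t^--\eta^2)\le w_t\le b_t^-+\eta^2$, so
\begin{equation}\label{bal}
-\eta^2\le b_t\le\beta\,b_t^-+\eta^2 .
\end{equation}
Hence $-\eta^2\le b^-_{t+1}\le(1-p)\frac2p+2=\frac2p$, which completes the induction.

Since $\beta\le10\tau^2\eta$, \eqref{bal} gives $|b_t|\lesssim\eta$ for all $t$. For even $t$ we have $b_t^-=b_{t-1}$, and a second use of \eqref{bal} gives $|b_t|\lesssim\eta^2$. The bounds on $w_t=b_t^--b_t$ follow.
\end{proof}

\section{Proof of Theorem~\ref{t:up}}\label{app:up}
Take $c_0\le1/(6\tau^2)$, to be decreased below. Then $\gamma L\le1$, and the gains are at most $1/L$ by Lemma~\ref{l:bal}. Epoch $m\ge0$ consists of the pulses $2m+1$ and $2m+2$. Define
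\[
\bm x_m=\widehat\prm^{(2m+1)R},\quad G_m=\|\nabla F(\bm x_m)\|,\quad E_m=\operatorname{osc}(\Prm^{(2m+1)R}),\quad V_m=E_m+\gamma G_m+\gamma\eta^2\varsigma .
\]
Note that $\bm x_0=\prm^0$ and $E_0=0$. For all $i$ and $\prm$,
\begin{equation}\label{gb}
\|\nabla f_i(\prm)\|\le G_m+\varsigma+L\|\prm-\bm x_m\| .
\end{equation}
Each pulse is followed by $R-1$ iterations with zero gains. So \eqref{cent} and Lemmas \ref{l:mix} and \ref{l:bal} give
\begin{align}
\widehat\prm^{(t+1)R}&=\textstyle\widehat\prm^{tR}-\frac\gamma n\sum_iw_{t,i}\nabla f_i(\prm_i^{tR}),\label{p1}\\
\operatorname{osc}(\Prm^{(t+1)R})&\le\lambda\big(\operatorname{osc}(\Prm^{tR})+C\gamma\max_i\|\nabla f_i(\prm_i^{tR})\|\big).\label{p2}
\end{align}

\noindent{\bf Step 1: the evaluation points.}
At the first pulse of the epoch, $\|\prm_i^{(2m+1)R}-\bm x_m\|\le E_m$. Since $w_{2m+1,i}=1+\mathcal O(\eta)$ and $\lambda\le\eta^2$, \eqref{gb}--\eqref{p2} yield
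\[
\|\widehat\prm^{(2m+2)R}-\bm x_m\|\lesssim\gamma(G_m+\eta\varsigma+LE_m),\qquad
\operatorname{osc}(\Prm^{(2m+2)R})\lesssim\eta^2(E_m+\gamma G_m+\gamma\varsigma).
\]
At the second pulse we therefore have
\begin{equation}\label{second}
\|\prm_i^{(2m+2)R}-\bm x_m\|\lesssim E_m+\gamma G_m+\gamma\eta\varsigma .
\end{equation}
The weights of the second pulse are $\mathcal O(\eta)$. Thus, for both pulses,
\begin{equation}\label{wd}
w_{t,i}\,\|\prm_i^{tR}-\bm x_m\|\lesssim V_m,\qquad t\in\{2m+1,2m+2\}.
\end{equation}

\noindent{\bf Step 2: the consensus error.}
Apply \eqref{p2} twice, bounding the gradients by \eqref{gb} and \eqref{second}. This gives
\[
E_{m+1}\le(\lambda^2+C\gamma L)E_m+C\eta^2\gamma(G_m+\varsigma)\le\tfrac12E_m+C\gamma(G_m+\eta^2\varsigma)
\]
for small enough $c_0$. Squaring, summing and using $E_0=0$, we obtain
\begin{equation}\label{sumV}
\sum_{m<M}V_m^2\lesssim\gamma^2\sum_{m<M}\big(G_m^2+\eta^4\varsigma^2\big).
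\end{equation}

\noindent{\bf Step 3: a virtual gradient step.}
By definition, $w_{2m+1,i}+w_{2m+2,i}=1+b_{2m,i}-b_{2m+2,i}$. Hence \eqref{p1} and \eqref{wd} give
\begin{equation}\label{xstep}
\bm x_{m+1}=\bm x_m-\gamma\nabla F(\bm x_m)-\frac\gamma n\sum_i(b_{2m,i}-b_{2m+2,i})\nabla f_i(\bm x_m)+\mathcal O(\gamma LV_m).
\end{equation}
As in the analysis of error feedback \cite{SK}, we absorb the balance into a virtual iterate,
\[
\bm z_m=\bm x_m-\frac\gamma n\sum_ib_{2m,i}\nabla f_i(\bm x_m),\qquad\bm z_0=\prm^0 .
\]
The balances here are $\mathcal O(\eta^2)$. So $\|\bm z_m-\bm x_m\|\lesssim V_m$ and, by \eqref{xstep}, $\|\bm x_{m+1}-\bm x_m\|\lesssim V_m$. Equation \eqref{xstep} now reads
\begin{align*}
\bm z_{m+1}&=\bm z_m-\gamma\nabla F(\bm x_m)+\frac\gamma n\sum_ib_{2m+2,i}\big(\nabla f_i(\bm x_m)-\nabla f_i(\bm x_{m+1})\big)+\mathcal O(\gamma LV_m)\\
&=\bm z_m-\gamma\nabla F(\bm z_m)+\bm\epsilon_m,\qquad\text{where }\|\bm\epsilon_m\|\lesssim\gamma LV_m .
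\end{align*}

\noindent{\bf Step 4: descent.}
Since $L\le1/\gamma$, smoothness gives
\[
F(\bm z_{m+1})\le F(\bm z_m)-\frac\gamma2\|\nabla F(\bm z_m)\|^2+\frac1{2\gamma}\|\bm\epsilon_m\|^2 .
\]
Sum this over $m<M$, and use $G_m\le\|\nabla F(\bm z_m)\|+CLV_m$ and \eqref{sumV}. We get
\[
\sum_{m<M}G_m^2\le\frac{4\Delta}\gamma+C\gamma^2L^2\sum_{m<M}\big(G_m^2+\eta^4\varsigma^2\big).
\]
Choose $c_0$ so that $Cc_0^2\le1/2$. Then $\sum_{m<M}G_m^2\lesssim\Delta/\gamma+M\eta^4\gamma^2L^2\varsigma^2$. Since $\|\nabla F(\prm_i^{(2m+1)R})\|\le G_m+LE_m$, another use of \eqref{sumV} proves \eqref{up1}.

For \eqref{up2}, note that $R\lesssim\ell_\eta$. If $T<2R$, the bound follows from $\|\nabla F(\prm^0)\|^2\le2L\Delta$. Otherwise apply \eqref{up1} with
\[
M=\Big\lfloor\frac T{2R}\Big\rfloor\ge\frac T{4R},\qquad\gamma=\min\Big\{\frac{c_0}L,\Big(\frac{\Delta}{M\eta^4L^2\varsigma^2}\Big)^{1/3}\Big\},
\]
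where $\gamma=c_0/L$ if $\varsigma=0$. All indices $(2m+1)R$ in \eqref{up1} are less than $T$, and \eqref{up2} follows.\qed

\section{Proof of Theorem~\ref{t:low}}\label{app:low}
In this appendix the hidden constants depend only on $n$. We first study the instance \eqref{hard} with gains in $[0,1]$, and rescale at the end.

\medskip\noindent{\bf Step 1: the objective.}
Since $\sum_i\bm u_i=\bm0$ and $1/2\le\|\bm u_i\|\le1$, the $f_i$ average to $F$ and have heterogeneity at most $s$. They are continuously differentiable, with $0\le\chi'\le\pi/2$ and, almost everywhere, $|\chi''|\le5$. The Hessian of $(1+\sin x)\chi(\|\bm v\|)$ has diagonal blocks of norm at most $1$ and $10$, and an off-diagonal block of norm at most $\pi/2$. So $\nabla f_i$ is Lipschitz with constant at most $a+(12+1)/20\le1$. Moreover,
\begin{equation}\label{Fb}
|\partial_xF|\le\tfrac1{10},\qquad\|\nabla_{\bm v}F\|\le1,\qquad F(\bm0)-\inf F\le a(X+1).
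\end{equation}
If $\|\bm v\|\le1$ and $x\le X$, then $\partial_xF=-a$. If $\|\bm v\|>1$, the radial derivative of $F$ in $\bm v$ is at least $1/20$. Hence
\begin{equation}\label{big}
\|\nabla F(x,\bm v)\|\ge a\qquad\text{whenever }x\le X .
\end{equation}
Finally, $-\partial_xF=ag'(x)-\frac1{20}\chi(\|\bm v\|)\cos x$. So, at points with $\cos x\ge1/2$,
\begin{equation}\label{bar}
-\partial_xF\le a\ \text{ if }\|\bm v\|<2,\qquad-\partial_xF\le-\tfrac1{80}\ \text{ if }\|\bm v\|\ge2 .
\end{equation}

\noindent{\bf Step 2: the refinement rule.}
For $j\ne l$, let $\Lambda_{jl}(\bm v)=\langle\bm e_j-\bm e_l,\bm v\rangle$. Then $\Lambda_{jl}(\bm u_j)=1$, $\Lambda_{jl}(\bm u_l)=-1$, and $\Lambda_{jl}(\bm u_i)=0$ for all other $i$. Let $\mathcal P$ be the set of vectors $(1-\frac\eta2)\frac1n\one+\frac\eta2\bm\nu$, where $\bm\nu$ is a probability vector.

\begin{lemma}\label{l:gen}
For all $\bm v_1,\ldots,\bm v_n\in\RR^n$ there is $\bm\phi\in\mathcal P$ such that
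\[
\Big|\Lambda_{jl}\Big(\sum_i\phi_i\bm v_i\Big)\Big|\ge\frac\eta{4n^3}\max_i|\Lambda_{jl}(\bm v_i)|\qquad\text{for all }j\ne l .
\]
\end{lemma}
\begin{proof}
Fix a pair $j<l$. Let $\mu_i=\Lambda_{jl}(\bm v_i)$, let $\bar\mu$ be the mean of the $\mu_i$, and put $w_i=(1-\frac\eta2)\bar\mu+\frac\eta2\mu_i$. The left side equals $|\langle\bm\nu,\bm w\rangle|$. The mean of $\bm w$ is $\bar\mu$, so $\frac\eta2\|\bm\mu\|_\infty\le2\|\bm w\|_\infty$.

Draw $\bm\zeta$ uniformly from $[0,1]^n$. Condition on all coordinates except one at which $|w_i|$ is largest. This shows that $|\langle\bm\zeta,\bm w\rangle|<\|\bm w\|_\infty/n^2$ has probability at most $2/n^2$. There are fewer than $n^2/2$ pairs, so some $\bm\zeta\ne\bm0$ avoids all these events. Take $\bm\nu=\bm\zeta/\|\bm\zeta\|_1$ and use $\|\bm\zeta\|_1\le n$.
\end{proof}

Write $\prm_i^k=(x_i^k,\bm v_i^k)$. The rule $\mathsf A$ applies Lemma~\ref{l:gen} to $\bm v_1^k,\ldots,\bm v_n^k$ to obtain $\bm\phi^k$, and sets $\A^k=\one(\bm\phi^k)^\top$. Every entry is at least $1/(2n)$, and any two vectors in $\mathcal P$ are within $\ell_1$ distance $\eta$. Thus Assumptions \ref{a:conn} and \ref{a:speed} hold as claimed.

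Put $(\hat x^k,\hat{\bm v}^k)=\sum_i\phi_i^k\prm_i^k$ and $d_i^k=sc_i^k\in[0,s]$. By \eqref{rec} and \eqref{Fb},
\begin{equation}\label{vdyn}
\bm v_i^{k+1}=\hat{\bm v}^k+d_i^k\bm u_i+\mathcal O(1),\qquad
\hat{\bm v}^{k+1}=\hat{\bm v}^k+\sum_i\phi_i^{k+1}d_i^k\bm u_i+\mathcal O(1),
\end{equation}
where both error terms have norm at most $1$.

\medskip\noindent{\bf Step 3: gains inside the channel force gains outside.}
Let $I_k=\{i:\|\bm v_i^k\|<2\}$. For a finite interval $J$ of iterations, put
\[
D_{\rm in}=\sum_{k\in J}\sum_{i\in I_k}d_i^k,\qquad D_{\rm out}=\sum_{k\in J}\sum_{i\notin I_k}d_i^k .
\]

\begin{lemma}\label{l:charge}
There is $K\ge1$, depending only on $n$, such that for every $J$,
\[
D_{\rm in}\le K\Big(\frac{D_{\rm out}+|J|}\eta+s\Big).
\]
\end{lemma}
\begin{proof}
We begin with three facts. Given $j\ne l$, choose a third agent $i$. By \eqref{vdyn},
\[
\Lambda_{jl}(\bm v_i^{k+1})=\Lambda_{jl}(\hat{\bm v}^k)+\mathcal O(1),\qquad
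\Lambda_{jl}(\bm v_j^{k+1})=\Lambda_{jl}(\hat{\bm v}^k)+d_j^k+\mathcal O(1).
\]
The choice of $\bm\phi^{k+1}$ bounds both left sides, and so
\begin{equation}\label{G1}
d_j^k+|\Lambda_{jl}(\hat{\bm v}^k)|\lesssim1+\eta^{-1}|\Lambda_{jl}(\hat{\bm v}^{k+1})| .
\end{equation}
Next, \eqref{vdyn} gives directly
\begin{equation}\label{G2}
i\in I_{k+1}\quad\Longrightarrow\quad\hat{\bm v}^k=-d_i^k\bm u_i+\mathcal O(1).
\end{equation}
Finally, let $i\in I_{k+2}$ and $j\ne i$, and choose $l\notin\{i,j\}$. Then $\Lambda_{jl}(\hat{\bm v}^{k+1})=\mathcal O(1)$ by \eqref{G2}. So \eqref{G1} yields
\begin{equation}\label{G3}
i\in I_{k+2}\quad\Longrightarrow\quad d_j^k\lesssim1/\eta\ \text{ for all }j\ne i .
\end{equation}

Let $o_k=1+\sum_{i\notin I_k}d_i^k$, so that $\sum_{k\in J}o_k=D_{\rm out}+|J|$. Call $k$ \emph{occupied} if $I_k\ne\emptyset$. We may assume that $J$ has an occupied element, and we let $k^*$ be the last one. The first element of $J$ and the iterations $k^*-1,k^*$ contribute at most $3ns$ to $D_{\rm in}$.

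Consider any other occupied $k\in J$, and let $j\in I_k$. Let $k'$ be the first occupied iteration with $k'\ge k+2$. Then $k-1\in J$ and $k'\le k^*$. There are three cases.

\emph{Case 1: $j\in I_{k+1}$.} By \eqref{G3}, $d_l^{k-1}\lesssim1/\eta$ for all $l\ne j$. By \eqref{G2}, $\hat{\bm v}^{k-1}=-d_j^{k-1}\bm u_j+\mathcal O(1)$. Hence \eqref{vdyn} gives $\hat{\bm v}^k=-(1-\phi_j^k)d_j^{k-1}\bm u_j+\mathcal O(1/\eta)$. Comparing with \eqref{G2} at iteration $k$, we find
\begin{equation}\label{stay}
d_j^k\le\Big(1-\frac1{2n}\Big)d_j^{k-1}+\mathcal O(1/\eta).
\end{equation}
In the other two cases we prove
\begin{equation}\label{exit}
d_j^k\lesssim\frac1\eta\sum_{t=k+1}^{k'-1}o_t .
\end{equation}

\emph{Case 2: $j\notin I_{k+1}$ and $k'=k+2$.} If $I_{k+2}$ contains an agent other than $j$, then \eqref{exit} follows from \eqref{G3}. Otherwise $j\in I_{k+2}$, and \eqref{G2} gives $\|\hat{\bm v}^{k+1}\|\lesssim1+d_j^{k+1}\le o_{k+1}$. Now \eqref{exit} follows from \eqref{G1}.

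\emph{Case 3: $j\notin I_{k+1}$ and $k'>k+2$.} No iteration from $k+2$ to $k'-1$ is occupied. By \eqref{vdyn}, $\|\hat{\bm v}^{t+1}-\hat{\bm v}^t\|\lesssim o_t$ for these iterations. By \eqref{G2}, $\|\hat{\bm v}^{k'-1}\|\lesssim o_{k'-1}$. Thus $\|\hat{\bm v}^{k+2}\|\lesssim\sum_{t=k+2}^{k'-1}o_t$, and it suffices to show
\begin{equation}\label{c3}
d_j^k\lesssim\eta^{-1}\big(\|\hat{\bm v}^{k+2}\|+o_{k+1}\big).
\end{equation}
Suppose first that some $l\ne j$ is also outside $I_{k+1}$. Then \eqref{vdyn} gives $\Lambda_{jl}(\hat{\bm v}^{k+1})=\Lambda_{jl}(\hat{\bm v}^{k+2})+\mathcal O(o_{k+1})$, and \eqref{G1} proves \eqref{c3}.

Otherwise $I_{k+1}$ contains two distinct agents $i,l$, both different from $j$. Applying $\Lambda_{jl}$ to \eqref{G2} for agent $i$ gives $\Lambda_{jl}(\hat{\bm v}^k)=\mathcal O(1)$. Doing the same for agent $l$ then gives $d_l^k=\mathcal O(1)$. By \eqref{vdyn},
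\[
\Lambda_{jl}(\hat{\bm v}^{k+1})=\phi_j^{k+1}d_j^k+\mathcal O(1).
\]
By \eqref{G1} at iteration $k+1$, the left side is $\mathcal O(1+\|\hat{\bm v}^{k+2}\|/\eta)$. Since $\phi_j^{k+1}\ge1/(2n)$, this proves \eqref{c3}.

It remains to sum. If $o_t$ appears in \eqref{exit}, then no iteration in $[k+2,t]$ is occupied. So $k\in\{t^*-1,t^*\}$, where $t^*$ is the last occupied iteration not exceeding $t$. Each $o_t$ is therefore used by at most $2n$ pairs $(k,j)$. Each $d_j^{k-1}$ is used at most once in \eqref{stay}. Consequently,
\[
D_{\rm in}\le\Big(1-\frac1{2n}\Big)(D_{\rm in}+D_{\rm out})+\mathcal O\Big(\frac{D_{\rm out}+|J|}\eta\Big)+3ns .
\]
Rearranging proves the lemma.
\end{proof}

\noindent{\bf Step 4: each barrier takes at least $s$ iterations.}
The constant $K$ does not depend on $a$, $X$ or $s$. We now fix
\[
a=\frac\eta{160\,nK},\qquad X=\frac{7T}s+7 .
\]
By \eqref{Fb}, $|x_i^{k+1}-\hat x^k|\le0.1$. Hence $|\hat x^{k+1}-\hat x^k|\le0.1$ and $|x_i^k-\hat x^k|\le0.2$ for all $i,k$.

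Suppose that $\hat x^k$ reaches $2\pi m+\frac12$ by iteration $T$, for an integer $m\ge1$. Let $k_1$ be the first such iteration. Let $k_0-1$ be the last earlier iteration at which $\hat x^k<2\pi m-\frac12$. On $J=\{k_0,\ldots,k_1-1\}$ we have $|\hat x^k-2\pi m|\le\frac12$, and so $\cos x_i^k\ge\cos0.7>\frac12$. Also $\hat x^{k_1}-\hat x^{k_0}\ge0.9$.

Now $\hat x^{k+1}-\hat x^k=-\sum_i\phi_i^{k+1}c_i^k\,\partial_xF(\prm_i^k)$, where $\frac1{2n}\le\phi_i^{k+1}\le1$ and $c_i^k\ge0$. Summing over $J$, and using \eqref{bar} and Lemma~\ref{l:charge}, we obtain
\[
0.9\,s\le aD_{\rm in}-\frac{D_{\rm out}}{160\,n}\le\frac{|J|+s}{160\,n}.
\]
Thus $|J|\ge s$. The intervals $J$ for different $m$ are disjoint, so at most $T/s$ of these levels are reached by iteration $T$. It follows that $x_i^k\le2\pi(T/s+1)+0.7\le X$ for all $i$ and $k\le T$. By \eqref{big}, $\|\nabla F(\prm_i^k)\|\ge a$ for all such $i$ and $k$.

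\medskip\noindent{\bf Step 5: rescaling.}
Put $\sigma=(L\Delta\varsigma/(14aT))^{1/3}$ and $s=\varsigma/\sigma$. Replace $f_i(\prm)$ by $(\sigma^2/L)f_i(L\prm/\sigma)$, and apply the refinement rule to $L\Prm^k/\sigma$. The points $L\prm_i^k/\sigma$ follow the recursion studied above, with gains $Lc_i^k\in[0,1]$. The new functions are $L$-smooth, have bounded gradients, and have heterogeneity at most $\sigma s=\varsigma$. Their initial gap is at most
\[
\frac{\sigma^2a}L\Big(\frac{7T\sigma}\varsigma+8\Big)=\frac\Delta2+\frac{8a\sigma^2}L\le\Delta .
\]
The last inequality is equivalent to $16^3a\varsigma^2\le14^2L\Delta T^2$, which holds because $a\le1/480$ and $\varsigma^2\le L\Delta T^2$. For all $i$ and $k\le T$, the squared gradient norm of the rescaled objective at $\prm_i^k$ is at least
\begin{equation}\label{l1}
a^2\sigma^2=\Big(\frac{a^2L\Delta\varsigma}{14\,T}\Big)^{2/3}\gtrsim\Big(\frac{\eta^2L\Delta\varsigma}T\Big)^{2/3}.
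\end{equation}

For the term $L\Delta/T$, let $\epsilon^2=L\Delta/(2T)$ and $X'=\epsilon(T+1)/L$. Use uniform weights, and let every $f_i$ equal
\[
F(x,\bm v)=-\int_0^x\min\{\epsilon,\,L[X'-t]_+\}\,dt .
\]
This function is $L$-smooth, and its initial gap is at most $\epsilon X'\le\Delta$. Gains in $[0,1/L]$ give $x_i^k\le k\epsilon/L$. Hence $\|\nabla F(\prm_i^k)\|^2=L\Delta/(2T)$ for all $i$ and $k\le T$. Of this instance and the one in \eqref{l1}, take the one with the larger bound. This proves \eqref{low}.\qed

\end{document}
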